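# Over-Exploration through Overlapping Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

When a density model aggregates states, its pseudo-counts can be corrected to count visits to each aggregate (Taïga et al., 2018). Most density models, however, generalize in several overlapping ways at once. We ask what their pseudo-counts count, and answer the question for log-linear models on a finite set, fitted by maximum likelihood or by Bayesian inference. The answer depends on one geometric index $\lambda\ge1$ of the features. If $\lambda=1$, the pseudo-count is comparable on every history to the smallest of several aggregate counts. If $\lambda>1$, it can stay bounded for order $T^{1-1/\lambda}$ visits in $T$ steps. With the maximum likelihood fit, this is also the exact worst-case order of the number of mistakes made by MBIE-EB when it knows the environment. For abstractions that each keep some of the state variables, $\lambda=1$ if and only if they overlap acyclically. Any cycle costs at least $\sqrt T$ mistakes, and a Boltzmann machine on $m$ bits costs $T^{1-2^{-\Omega(m)}}$. We end with a new count that removes the problem for every log-linear model.

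## 1 Introduction

Count-based exploration relies on a simple fact: an agent that keeps returning to a state eventually uses up its bonus. Pseudo-counts (Bellemare et al., 2016) replace visit counts with a quantity derived from a density model, so that experience is shared between states. Taïga et al. (2018) related this sharing to state abstraction. For a model that is uniform on the cells of a partition, they found that the pseudo-count exceeds the count of the cell, and they recovered that count by updating the model twice.

A partition is a very special way to generalize. A model of images may share statistics between frames that agree on one patch, and also between frames that agree on another. This raises the question we study. *When abstractions overlap, does the pseudo-count still count anything?* One might expect it to be at least comparable to the true count, since the model sees every visit and forgets none.

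This expectation is false. We begin with three bits and the three abstractions that each hide one of them. Each is harmless alone. Together they make an agent repeat a worthless action infinitely often in a deterministic three-state MDP, with or without the two-update correction.

We then characterize the phenomenon for log-linear models. An index $\lambda$, read off the features, determines whether pseudo-counts follow counts and how much exploration is wasted when they do not. For abstractions defined by subsets of the variables, the safe models are exactly the acyclic ones. Lastly, we construct a count from the same sufficient statistics whose cost depends only on the number of features.

## 2 Background and Notations

We consider a finite MDP with reward $\mathcal R\in[0,1]$, transition kernel $\mathcal T$ and discount $\gamma\in[0,1)$. Each state-action pair shows an observation $o(s,a)$ in a finite set $\mathcal X$, with $|\mathcal X|\ge2$. We write $x_n=o(s_n,a_n)$, and $N_n(x)$ for the number of occurrences of $x$ in the history $x_0,\dots,x_{n-1}$.

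For $w\in\mathbb R^{\mathcal X}$, let $w(G)=\sum_{x\in G}w(x)$ and $|w|=w(\mathcal X)$. The indicator of $G$ is $1_G$, and $1_x=1_{\{x\}}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the density model, and $\asymp$ means equality up to such factors.

### 2.1 Pseudo-counts

Let $\rho$ be the probability that a density model gives to $x$ at time $n$. Let $\rho'$ and $\rho''$ be its values after one and two further observations of $x$. The pseudo-count of Bellemare et al. (2016) and the corrected pseudo-count of Taïga et al. (2018) are

$$\hat N_n(x)=\frac{\rho(1-\rho')}{\rho'-\rho},\qquad \tilde N_n(x)=\frac{2\rho(\rho''-\rho')}{\rho''(\rho'-\rho)-\rho(\rho''-\rho')}.$$

We set $\hat N_n(x)=\infty$ when $\rho'=\rho$.

### 2.2 MBIE-EB and over-exploration

We use MBIE-EB (Strehl and Littman, 2008) with the bonus $b_n=\beta(1+\hat N_n)^{-1/2}$, where $\beta>0$. To isolate over-exploration we give the agent the true rewards and transitions, so that only the bonus can make it err. At time $n$ it acts greedily with respect to the solution of

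$$Q_n(s,a)=\mathcal R(s,a)+b_n(o(s,a))+\gamma\,\mathbb E_{\mathcal T(s'|s,a)}\max_{a'}Q_n(s',a').$$

Step $n$ is an *$\epsilon$-mistake* if the agent's expected discounted return from that step, given the past, is below $V^*(s_n)-\epsilon$. The total number of mistakes is the sample complexity.

### 2.3 Log-linear density models

Fix features $\psi_x\in\mathbb Q^d$ that span $\mathbb R^d$. Let $\mathcal F$ be the space of functions $x\mapsto\langle\theta,\psi_x\rangle$, and assume that it contains the constants. Write $v\sim w$ when $\sum_xv(x)\psi_x=\sum_xw(x)\psi_x$.

For $w>0$ there is a unique $\Phi(w)>0$ with $\Phi(w)\sim w$ and $\log\Phi(w)\in\mathcal F$. Its logarithm minimizes the strictly convex, coercive function $f\mapsto\sum_x(e^{f(x)}-w(x)f(x))$ on $\mathcal F$. Our density model is the smoothed maximum likelihood fit

$$\rho_n=\Phi(w_n)/|w_n|,\qquad w_n=N_n+\alpha1_{\mathcal X},\qquad 0<\alpha\le1 .$$

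If $\mathcal F$ consists of the functions that are constant on the cells $G(x)$ of a partition, then $\Phi(w)(x)=w(G(x))/|G(x)|$. This is the *aggregated model* of Taïga et al. To combine several abstractions, we let $\mathcal F$ be spanned by the indicators of all their cells.

It is convenient to remove the normalization from the pseudo-count. Define $\check N_n$ by

$$\frac{(|w_n|+1)\,\rho'}{|w_n|\,\rho}=1+\frac1{\check N_n(x)}.$$

For the aggregated model, $\check N_n(x)=w_n(G(x))$. In general, $\check N$ and $\hat N$ give nearly the same bonus.

**Lemma 1.** *If $x\in G$ and $1_G\in\mathcal F$, then $\Phi(w_n)(x)\le\check N_n(x)\le w_n(G)$. Moreover $\rho'\ge\rho$, and*

$$0\le\frac1{1+\check N_n(x)}-\frac1{1+\hat N_n(x)}\le\frac1{|w_n|}.\tag{1}$$

All proofs are in the appendix.

## 3 Over-exploration with three bits

Let $\mathcal X=\{0,1\}^3$ and $\alpha=1$, and combine the three abstractions that each keep two bits. The MDP has a hub with two actions, each starting a deterministic two-step loop back to the hub.

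- *Work* shows 000 and then 110, and pays $\min(1,\beta/2)$ on its first step.
- *Wander* shows 011 and then 101, and pays nothing.

Each abstraction distinguishes these four observations. An agent using the counts of any one of them wanders only finitely often.

**Proposition 1.** *For every $\beta$ and $\gamma$, the agent using the combined model wanders at least $\sqrt{T/10}-O(1)$ times in its first $T$ steps. The same holds with $\tilde N$ in place of $\hat N$.*

To see why, note that the four even strings together have the same pair statistics as the four odd strings. The model therefore explains most wandering by odd strings, which the agent never sees. After $I-2$ works and $J-2$ wanders, the fitted count of 011 is only $J^2/(I+J)$. Working makes wandering look new again.

## 4 What a pseudo-count counts

The first step is to express the pseudo-count through the fit. For $u\ge0$, let

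$$E_u(x)=\min\Big\{\sum_yu(y)f(y)^2:\ f\in\mathcal F,\ f(x)=1\Big\}.$$

Thus $E_u(x)^{-1/2}$ is the elliptical bonus of a linear bandit with data $u$.

**Lemma 2.** *The function $e(w,x)=E_{\Phi(w)}(x)$ is Lipschitz in $w$ on the whole positive orthant, and $|\check N_n(x)-e(w_n,x)|\le C$.*

The pseudo-count therefore measures how well $x$ is covered by the *fitted* data. We compare it with the largest count that the model's statistics allow.

**Definition 1.** The *maximal count* is $N_n^\sharp(x)=M_{w_n}(x)$, where

$$M_w(x)=\max\{v(x):v\ge0,\ v\sim w\}=\min\{\langle f,w\rangle:f\in\mathcal F,\ f\ge0,\ f(x)=1\}.$$

The two expressions agree by linear programming duality. Clearly $N_n^\sharp\ge w_n$.

### 4.1 The index of a model

A *face* is the zero set of a nonnegative function in $\mathcal F$. Faces correspond to the faces of the convex hull of the features. For $B\subseteq\mathcal X$, let $\operatorname{face}(B)$ be the smallest face containing $B$. Let $\operatorname{flat}(B)$ be the set of $x$ whose features lie in the linear span of those of $B$. Then $\operatorname{flat}(B)\subseteq\operatorname{face}(B)$.

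For a function $h$ on $\mathcal X$, put

$$t^{\rm flat}_h(x)=\min\{t:x\in\operatorname{flat}\{h\le t\}\},\qquad t^{\rm face}_h(x)=\min\{t:x\in\operatorname{face}\{h\le t\}\}.$$

**Definition 2.** The *index* of the model is the least $\lambda\ge1$ such that $t_h^{\rm flat}(x)\le\lambda\,t_h^{\rm face}(x)$ for all $x$ and all $h\in\mathcal F$ with $\min h=0$. We write $\kappa=1-1/\lambda$.

The index is the largest of finitely many ratios (Lemma 3 in the appendix). It equals 1 exactly when, for every halfspace, the flat of the feature vectors in that halfspace is a face. The three-bit model has index 2.

**Theorem 1.** *For every history and every $x$,*

$$c\,N_n^\sharp(x)\Big(\frac{N_n^\sharp(x)}{|w_n|}\Big)^{\lambda-1}\le1+\check N_n(x)\le C\,N_n^\sharp(x).$$

The exponent cannot be improved, as the next result shows. Let $S_T$ be the maximum of $\sum_{n<T}(1+\hat N_n(x_n))^{-1}$ over all histories. For true counts this sum is $O(\log T)$ by the pigeonhole principle.

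**Theorem 2.** *If $\lambda=1$, then $S_T=O(\log T)$. If $\lambda>1$, then $S_T=\Theta(T^\kappa)$. In the latter case, for every large $T$ there is a history of length $O(T)$ in which one observation occurs at least $T^\kappa$ times with pseudo-count at most $C$.*

### 4.2 Induced abstraction

We can now say which models count, and what they count.

**Corollary 1.** *The following are equivalent, where (ii) and (iii) are required for all histories and all $x$.*

*(i) $\lambda=1$.*

*(ii) $1+\check N_n(x)\ge c\,N_n(x)$.*

*(iii) $1+\check N_n(x)\asymp1+\min_FN_n(\mathcal X\setminus F)$, where $F$ ranges over the faces not containing $x$.*

*Furthermore, a partition satisfies $1+\check N_n(x)\asymp1+N_n(G(x))$ if and only if the model is the aggregated model of that partition.*

So a model that counts induces a family of overlapping aggregates, the complements of its faces. It reports the least visited aggregate containing $x$. Except for aggregated models, no single partition describes its pseudo-counts.

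### 4.3 Impact on exploration

The histories of Theorem 2 are chosen by an adversary. An agent following the bonus can produce equally bad ones.

**Theorem 3.** *Fix $\beta$, $\gamma$ and $\epsilon>0$.*

- *In every MDP, the expected number of $\epsilon$-mistakes in the first $T$ steps is at most $C'T^\kappa$. The constant $C'$ depends only on the density model, $\beta$, $\gamma$ and $\epsilon$.*
- *If $\lambda>1$ and $\epsilon<\min(1,c\beta)$, then for every large $T$ there is an MDP in which this number is at least $cT^\kappa$ with probability at least $1/2$. The size of this MDP does not depend on $T$.*

Thus the sample complexity is bounded over MDPs of each given size if and only if $\lambda=1$. When pseudo-counts are within constant factors of counts, rescaling $\beta$ gives bounded over-exploration (Taïga et al., 2018, Theorem 3). When $\lambda>1$, no fixed $\beta>0$ does so for all $\epsilon$.

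The effect is not caused by using a point estimate.

**Proposition 2.** *Let $p_f\propto e^f$, and let $\rho_n$ be the Bayesian predictive distribution for the prior with density proportional to $\prod_xp_f(x)^\alpha$ on $\mathcal F$ modulo constants. Then (1), Theorems 1 and 2, and the lower bound of Theorem 3 hold with the same index.*

## 5 Overlapping abstractions

### 5.1 Cycles

Let $\mathcal X$ be a product of finite sets, each with at least two elements. Let $A_1,\dots,A_k$ be sets of variables, called *scopes*, that together cover all the variables. Abstraction $i$ keeps the variables in $A_i$, and $G_i(x)$ is its cell containing $x$. We consider the model combining these abstractions.

The scopes are *acyclic* if they can be ordered so that, for each $i\ge2$, the set $A_i\cap(A_1\cup\dots\cup A_{i-1})$ lies in a single earlier scope. Chains and trees are acyclic, whereas the edges of a pixel grid are not.

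**Theorem 4.** *Let $N_n^{\min}(x)=\min_iw_n(G_i(x))$. If the scopes are acyclic, then $\lambda=1$ and*

$$\frac{1+N_n^{\min}(x)}k\le1+\check N_n(x)\le1+N_n^{\min}(x).$$

*Otherwise $\lambda\ge2$.*

For these models, the worst-case number of mistakes is therefore either bounded or at least of order $\sqrt T$. It can be much larger even when all scopes are pairs.

**Proposition 3.** *The fully visible Boltzmann machine on $m$ bits, whose scopes are all pairs, has index $2^{\Omega(m)}$.*

### 5.2 Correcting for under-estimation

For a true count, adding an observation and deleting one reveal the same information. The pseudo-counts $\hat N$ and $\tilde N$ are found by adding. The maximal count is found by deleting: it is the largest number of copies of $\psi_x$ that can be subtracted from the sufficient statistics while leaving them realizable. It depends only on $\rho_n$ and $n$, and it behaves like a count whatever the index.

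**Theorem 5.** *For every log-linear model the following hold.*

1. *$N_n^\sharp(x)$ never decreases, and it increases by exactly one when $x$ is observed.*
2. *If $x\in G$ and $1_G\in\mathcal F$, then $N_n^\sharp(x)\le w_n(G)$. For the aggregated model, $N_n^\sharp(x)=w_n(G(x))$.*
3. *On every history,*
$$\sum_{n<T}\log\Big(1+\frac1{N_n^\sharp(x_n)}\Big)\le d\log\Big(1+\frac T\alpha\Big).$$
4. *With $N^\sharp$ in place of $\hat N$, the expected total number of $\epsilon$-mistakes in any MDP is at most $C'd\log(2d/\alpha)$, where $C'$ depends only on $\beta$, $\gamma$ and $\epsilon$.*

By the second property, the new bonus is at least the smoothed count bonus of every abstraction in the model. It therefore removes over-exploration while keeping their optimism.

## 6 Related Work

Bellemare et al. (2016) compared pseudo-counts with counts asymptotically, along sequences whose empirical distribution converges, and treated directed graphical models in that regime. Taïga et al. (2018) gave finite-time bounds under the assumption that the model tracks the empirical distribution of an abstraction. Our bounds hold on all histories and come with a necessary and sufficient condition. Ostrovski et al. (2017) and Martin et al. (2017) studied neural and factored density models empirically.

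Other failures of these bonuses are known. Osband et al. (2018) showed that a density-based bonus can be misaligned with uncertainty about rewards. Viteri et al. (2026) showed that maximizing a tabular pseudo-count bonus can forgo information. Those results concern the usefulness of a count, whereas ours concern whether the pseudo-count is a count at all.

Several ingredients come from statistics. Grünwald and de Rooij (2005) found that the redundancy of plug-in prediction in one-parameter exponential families depends on the ratio of the true variance to the fitted variance. A mismatch of this kind drives our lower bounds. Faces govern the existence of maximum likelihood estimates (Fienberg and Rinaldo, 2012). Matúš (2015) described the variance along segments approaching the boundary, and Straszak and Vishnoi (2019) studied the stability of the fit. The maximal count is the classical upper bound on a cell of a contingency table with given margins (see Dobra and Fienberg, 2000).

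We also borrow three techniques. The boundedness of weighted projections is due to Dikin (1974) and Stewart (1989), and our determinant proof follows Ben-Tal and Teboulle (1990). Proposition 3 uses the standard telescope of degree-two maps from topology. The potential in Theorem 5 is inspired by the universal barrier of Nesterov and Nemirovskii (1994).

### Conclusion

Abstractions that are individually safe for exploration need not be safe together. For log-linear models, one index decides whether pseudo-counts follow counts and gives the exact worst-case rate of over-exploration.

The results have limits. The constants in Theorems 1 to 3 may be very large, our mistake bounds leave out the cost of learning the MDP, and the maximal count requires a linear program with $|\mathcal X|$ variables. It remains open whether counting by deletion can be made practical for neural density models.

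## References

- Beeri, C., Fagin, R., Maier, D., and Yannakakis, M. (1983). On the desirability of acyclic database schemes. *Journal of the ACM*.
- Bellemare, M. G., Srinivasan, S., Ostrovski, G., Schaul, T., Saxton, D., and Munos, R. (2016). Unifying count-based exploration and intrinsic motivation. arXiv:1606.01868.
- Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*.
- Dikin, I. I. (1974). On the speed of an iterative process. *Upravlyaemye Sistemy*.
- Dobra, A. and Fienberg, S. E. (2000). Bounds for cell entries in contingency tables given marginal totals and decomposable graphs. *PNAS*.
- Fienberg, S. E. and Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. arXiv:1104.3618.
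- Grünwald, P. and de Rooij, S. (2005). Asymptotic log-loss of prequential maximum likelihood codes. arXiv:cs/0502004.
- Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.
- Martin, J., Sasikumar, S. N., Everitt, T., and Hutter, M. (2017). Count-based exploration in feature space for reinforcement learning. arXiv:1706.08090.
- Matúš, F. (2015). On limiting towards the boundaries of exponential families. *Kybernetika*, 51(5).
- Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- Osband, I., Aslanides, J., and Cassirer, A. (2018). Randomized prior functions for deep reinforcement learning. arXiv:1806.03335.
- Ostrovski, G., Bellemare, M. G., van den Oord, A., and Munos, R. (2017). Count-based exploration with neural density models. arXiv:1703.01310.
- Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*.
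- Straszak, D. and Vishnoi, N. K. (2019). Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036.
- Strehl, A. L. and Littman, M. L. (2008). An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74(8).
- Taïga, A. A., Courville, A., and Bellemare, M. G. (2018). Approximate exploration through state abstraction. arXiv:1808.09819.
- Viteri, S. W., Gomezjurado Gonzalez, L., and Barrett, C. (2026). When do intrinsic rewards lead to exploration? arXiv:2610.02159.

## A Proofs

### A.1 Pseudo-counts and the fit

**Proof of Lemma 2.** For $u>0$, let $H_u=\sum_yu(y)\psi_y\psi_y^\top$ and $K_u(x,y)=\psi_x^\top H_u^{-1}\psi_y$. Then $E_u(x)=1/K_u(x,x)$, and the minimizer is $f_{u,x}=K_u(x,\cdot)/K_u(x,x)$. By Cauchy–Binet,

$$\det(H_u)K_u(x,y)=\sum_{|I|=d-1}\Big(\prod_{i\in I}u(i)\Big)\det(\psi_x,\psi_I)\det(\psi_y,\psi_I).$$

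Hence $f_{u,x}(y)$ is a convex combination of the finitely many ratios $\det(\psi_y,\psi_I)/\det(\psi_x,\psi_I)$ with nonzero denominator. So $|f_{u,x}|\le\chi$ for a constant $\chi$ independent of $u$, and

$$|K_u(x,y)|\le\chi/E_u(x)\le\chi/u(x).\tag{2}$$

Implicit differentiation of $\Phi(w)\sim w$ gives

$$\frac{\partial\log\Phi(w)(y)}{\partial w(z)}=K_{\Phi(w)}(y,z).\tag{3}$$

By (2) and (3), the partial derivatives of $\Phi$ are bounded by $\chi$. Also $\partial E_u(x)/\partial u(y)=f_{u,x}(y)^2\le\chi^2$. Thus $e(\cdot,x)$ is Lipschitz.

Next, (3) gives

$$\int_0^1\frac{ds}{e(w_n+s1_x,x)}=\log\Big(1+\frac1{\check N_n(x)}\Big)=\int_0^1\frac{ds}{\check N_n(x)+s}.$$

The two integrands must agree somewhere, so for some $s\in[0,1]$,

$$\check N_n(x)+s=e(w_n+s1_x,x).\tag{4}$$

The Lipschitz bound completes the proof. ∎

**Proof of Lemma 1.** Put $W=|w_n|$, $p=\Phi(w_n)(x)$ and $p'=\Phi(w_n+1_x)(x)$. By (3), $\partial\Phi(w)(x)/\partial w(x)=\Phi(w)(x)/e(w,x)\in(0,1]$. Hence $\check N=p/(p'-p)\ge p$.

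Taking $f=1_G$ shows that $e(w,x)\le w(G)$, so (4) gives $\check N\le w_n(G)$. The case $G=\mathcal X$ is equivalent to $\rho'\ge\rho$. Finally,

$$\frac1{1+\hat N}=\frac{1-\rho/\rho'}{1-\rho}=\frac1{1+\check N}\cdot\frac{W-\check N}{W-p}.$$

Since $p\le\check N\le W$, the last factor lies in $[1-\check N/W,\,1]$. This proves (1). ∎

### A.2 The index

**Lemma 3.** *The index is finite. If $\lambda>1$, there are $x$ and $h\in\mathcal F$ with $\min h=0$, $t_h^{\rm flat}(x)=1$ and $t_h^{\rm face}(x)=1/\lambda$.*

*Proof.* Fix $x$ and an ordering $y_1,y_2,\dots$ of $\mathcal X$. Let $i$ and $j$ be the lengths of the shortest prefixes whose flat and face, respectively, contain $x$. On the polyhedral cone $\{h\in\mathcal F:0=h(y_1)\le h(y_2)\le\cdots\}$, the functions $t_h^{\rm flat}(x)=h(y_i)$ and $t_h^{\rm face}(x)=h(y_j)$ are linear.

If the second vanishes, then $h(x)=0$ because $\{h=0\}$ is a face, so the first vanishes too. Their ratio is therefore maximized at one of the finitely many generators of the cone. Take the maximum over orderings and $x$, and rescale $h$. ∎

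**Lemma 4.** *Write any $u>0$ as $u=Ue^{-h}$ with $\min h=0$. Then*

$$E_u(x)\asymp Ue^{-t_h^{\rm flat}(x)},\qquad M_u(x)\asymp Ue^{-t_h^{\rm face}(x)}\asymp\min_{\text{faces }F\not\ni x}u(\mathcal X\setminus F).$$

*Proof.* Both $E_u$ and $M_u$ are monotone and homogeneous in $u$. Let $t=t_h^{\rm flat}(x)$ and $B=\{h\le t\}$. Then $E_u(x)\ge Ue^{-t}E_{1_B}(x)$, and $E_{1_B}(x)>0$ because $x\in\operatorname{flat}(B)$.

On the other hand, some $f\in\mathcal F$ with $f(x)=1$ vanishes on $\{h<t\}$, so $E_u(x)\le Ue^{-t}\sum_yf(y)^2$. There are finitely many subsets of $\mathcal X$, so we may choose $f$ from a finite list, and both constants are uniform.

The same argument with nonnegative functions treats $M_u$. For the last comparison, any face $F\not\ni x$ gives $M_u(x)\le Cu(\mathcal X\setminus F)$. With $t=t_h^{\rm face}(x)$, the face $F=\operatorname{face}\{h<t\}$ omits $x$ and has $u(\mathcal X\setminus F)\le|\mathcal X|Ue^{-t}$. ∎

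**Proof of Theorem 1.** Apply Lemma 4 to $u=\Phi(w_n)$. Here $h\in\mathcal F$, $U\asymp|w_n|$ and $M_u=N_n^\sharp$. Since $t_h^{\rm face}\le t_h^{\rm flat}\le\lambda t_h^{\rm face}$,

$$c\,|w_n|\big(N_n^\sharp(x)/|w_n|\big)^\lambda\le e(w_n,x)\le CN_n^\sharp(x).$$

Conclude using $N_n^\sharp\ge\alpha$ and the following consequence of Lemma 2:

$$1+\check N_n(x)\asymp1+e(w_n,x).\tag{5}$$

∎

For the lower bounds, suppose $\lambda>1$ and fix $x,h$ as in Lemma 3. Let

$$u_T=T^{1-h},\qquad B=\{h\le1/\lambda\}.$$

Since $x\in\operatorname{face}(B)$, we have $M_{1_B}(x)>0$. This linear program has a rational solution. Clearing denominators gives an integer vector $q\ge0$ and an integer $p\ge1$ with $q(x)\ge1$ and $q\sim p1_B$. The *block* is a fixed sequence with counts $q$ that starts with $x$.

**Lemma 5.** *For every $A\ge1$ there is $C_A$ with the following property for all large $T$. If $u_T/A\le v\le Au_T$, $0\le j\le T^\kappa$ and $\|w_n-v-jq\|_1\le A$, then $\hat N_n(x)\le C_A$.*

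*Proof.* Put $v'=v+jp1_B$, so that $v'\sim v+jq$. Since $u_T\ge T^\kappa$ on $B$, we can write $v'=u_Te^g$ with $\|g\|_\infty\le\log(A+p)$.

For $s\in[0,1]$, let $f_s\in\mathcal F$ be the unique function with $v_s:=u_Te^{sg+f_s}\sim v'$. It exists by the same minimization as in Section 2.3, and is smooth in $s$ by the implicit function theorem. We have $f_1=0$. We also have $v_0=\Phi(v')$, because $\log u_T\in\mathcal F$. Differentiation gives

$$\frac{d}{ds}f_s(y)=-\sum_zK_{v_s}(z,y)\,v_s(z)\,g(z).$$

By (2), this is at most $\chi|\mathcal X|\log(A+p)$ in absolute value. So $\Phi(v')\le(A+p)^{\chi|\mathcal X|}u_T$.

Lemma 4 gives $E_{u_T}(x)\asymp1$, so $e(v+jq,x)$ is bounded in terms of $A$. By the Lipschitz property and (5), so is $\check N_n(x)$. Since $|w_n|\ge T/A-A$, inequality (1) transfers the bound to $\hat N_n(x)$ for large $T$. ∎

**Proof of Theorem 2.** If $n<T$ and $x_n$ has occurred $k\ge1$ times before, Theorem 1 and (1) give

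$$\frac1{1+\hat N_n(x_n)}\le\frac1{1+\check N_n(x_n)}\le\min\Big(1,\frac{CT^{\lambda-1}}{k^\lambda}\Big).\tag{6}$$

Summing over $k\le T$ and over $\mathcal X$ gives both upper bounds.

For the lower bound, present each $y$ exactly $\lfloor u_T(y)\rfloor$ times, and then present the block $\lfloor T^\kappa\rfloor+1$ times. This takes $O(T)$ steps. Lemma 5 applies with $v=u_T$ at the start of every block. Rescaling $T$ gives $S_T=\Omega(T^\kappa)$. ∎

**Proof of Corollary 1.** Theorem 1 and Lemma 4 show that (i) implies (iii). Clearly (iii) implies (ii). If $\lambda>1$, the histories of Theorem 2 violate (ii), since $\check N\le\hat N$.

Now suppose $1+\check N_n(x)\asymp1+N_n(G(x))$. Then (ii) holds, and hence so does (iii). Taking $N_n=k1_B$ with $k\to\infty$ shows, for any $B$, that $x\in\operatorname{face}(B)$ if and only if $G(x)$ meets $B$. So the faces are exactly the unions of cells.

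Each cell is then a minimal nonempty face and corresponds to a vertex, so the features are constant on it. Its complement is a face, so its indicator lies in $\mathcal F$. The model is therefore the aggregated model. The converse was noted in Section 2.3. ∎

### A.3 Mistakes

Consider a bonus $b_n=\beta\sqrt{g_n}$ with $g_n:\mathcal X\to[0,1]$. Call step $n$ *$\delta$-quiet* if $g_n(x_n)\le\delta$ and $\|g_{n+1}-g_n\|_\infty\le\delta$. The next lemma adapts the usual PAC-MDP argument.

**Lemma 6.** *There are $\delta,H,A>0$, depending only on $\beta,\gamma,\epsilon$, with the following property. If every history of length $T+H$ has at most $L$ steps that are not $\delta$-quiet, then the expected number of $\epsilon$-mistakes before time $T$ is at most $AL$.*

*Proof.* Let $V_n=\max_aQ_n(\cdot,a)$, so that $V_n\ge V^*$. Let $J_n$ be the agent's expected return from step $n$, and let $\mathbb E_n,\mathbb P_n$ condition on the past. Telescoping the Bellman equation gives

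$$V_n(s_n)-J_n=\mathbb E_n\sum_{j\ge0}\gamma^j\big[b_n(x_{n+j})+V_n(s_{n+j})-Q_n(s_{n+j},a_{n+j})\big].$$

Every bracket is at most $D=(1+\beta)/(1-\gamma)$.

Let $\mathcal E_n$ be the event that one of the steps $n,\dots,n+H-1$ is not quiet, and put $\eta=\beta\sqrt{H\delta}$. Outside $\mathcal E_n$, for $j<H$, we have $b_n(x_{n+j})\le\eta$ and $\|Q_{n+j}-Q_n\|_\infty\le\eta/(1-\gamma)$. Since $a_{n+j}$ is greedy for $Q_{n+j}$, the bracket is then at most $3\eta/(1-\gamma)$. Therefore

$$V^*(s_n)-J_n\le\frac{3\eta}{(1-\gamma)^2}+\frac{D\gamma^H}{1-\gamma}+\frac{D\,\mathbb P_n(\mathcal E_n)}{1-\gamma}.$$

Choose $H$ and then $\delta$ so that the first two terms sum to at most $\epsilon/2$. A mistake then forces $\mathbb P_n(\mathcal E_n)\ge\epsilon(1-\gamma)/(2D)$. The result follows from $\sum_{n<T}\mathbb P(\mathcal E_n)\le HL$. ∎

**Proof of Theorem 3.** *Upper bound.* Suppose $\check N_n(z)>m$, where $z=x_n$ and $m$ is large. By Lemma 2, $e(w,z)\ge m/2$ for all $w>0$ with $\|w-w_n\|_1\le2$. By (2) and (3), observing $z$ changes each of $\log\Phi(w_n)(y)$ and $\log\Phi(w_n+1_y)(y)$ by at most $2\chi/m$, for every $y$.

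If $\Delta\ge0$ is the difference of these two logarithms, then $(1+\check N_n(y))^{-1}=1-e^{-\Delta}$. This quantity therefore changes by at most $4\chi/m$. Since $|w_n|>m$, inequality (1) shows that the step is $(4\chi+1)/m$-quiet for $g_n=(1+\hat N_n)^{-1}$.

Fix $m$ with $(4\chi+1)/m\le\delta$. By (6), only $O(T^\kappa)$ of the first $T+H$ steps have $\check N_n(x_n)\le m$. Apply Lemma 6.

*Lower bound.* Let $\ell=|q|$ and choose $x_*$ with $h(x_*)=0$. At a hub, the agent chooses one of two deterministic corridors of length $\ell$. *Wander* shows the block. *Work* shows $x_*$ at every step and pays $r_0$, chosen below, on its first step. All other rewards are zero.

Both corridors end with a transition to a state $s_y$, where $y$ is drawn from $u_T/|u_T|$. This state shows $y$ and returns to the hub, which completes a round.

Let $k=|\mathcal X|$, and let $Y_r(y)$ count the draws of $y$ in the first $r$ rounds. The mean $\mu$ of $Y_T(y)$ lies in $[u_T(y)/k,\,u_T(y)]$. By the Markov and Chebyshev inequalities, the events $Y_{2T}(y)>8k\,u_T(y)$ and $Y_T(y)<\mu-\sqrt{4k\mu}$ each have probability at most $1/(4k)$. Since $\sqrt{4k\mu}\le\mu/2+2k$, with probability at least $1/2$,

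$$\frac{u_T}{2k}-2k\le Y_r\le8k\,u_T\qquad\text{for all }T\le r\le2T.$$

Assume this event. Suppose that after $r\in[T,2T]$ rounds the agent has wandered $j\le T^\kappa$ times. Then

$$w_n=\alpha1_{\mathcal X}+Y_r+(r-j)\ell1_{x_*}+jq.$$

Lemma 5 applies with $v=\max(Y_r,u_T/(2k))+(r-j)\ell1_{x_*}$ and a constant $A$ that depends only on the model. Hence $b_n(x)\ge\beta/\sqrt{1+C_A}$. Also $N_n(x_*)=\Omega(T)$ and $n=O(T)$, so Theorem 1 and (1) give $b_n(x_*)=O(T^{-1/2})$.

Set $r_0=\min\{1,\beta/(2\sqrt{1+C_A})\}$. The two corridors have the same continuation, so for large $T$,

$$Q_n(\text{hub},\text{wander})-Q_n(\text{hub},\text{work})\ge b_n(x)-r_0-\ell\,b_n(x_*)>0.$$

The agent thus wanders at least $T^\kappa$ times in $2T$ rounds. Each time is an $\epsilon$-mistake for $\epsilon<r_0$. Rescaling $T$ finishes the proof. ∎

### A.4 Bayesian prediction

**Proof of Proposition 2.** The proofs in question use the density model only through (1) and (5), so it suffices to establish these. Define

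$$Z(w)=\int_{\mathcal F}\exp\Big(\langle w,f\rangle-\sum_ye^{f(y)}\Big)\,df,$$

and let $\mathbb E_w,\operatorname{Var}_w$ refer to the normalized integrand. Integrating along the constant functions produces a factor $\Gamma(|w|)$. It follows that, at $w=w_n$,

$$|w|\rho_n(x)=Z(w+1_x)/Z(w)=\mathbb E_we^{f(x)}.$$

*Proof of (1).* As in Lemma 1, we need $|w|\rho\le\check N\le|w|$. The upper bound is equivalent to $\rho'\ge\rho$, which is Jensen's inequality. The lower bound is equivalent to $\operatorname{Var}_we^{f(x)}\le\mathbb E_we^{f(x)}$.

The inequality of Brascamp and Lieb (1976) states that, under a density proportional to $e^{-P}$ with $\nabla^2P\succ0$, we have $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2P)^{-1}\nabla g]$. Here it bounds the variance by $\mathbb E_w[e^{2f(x)}K_{e^f}(x,x)]\le\mathbb E_we^{f(x)}$, as required.

*Proof of (5).* The quantity $\log(1+1/\check N_n(x))$ is a second difference of $\log Z$. It therefore equals $\operatorname{Var}_wf(x)$ at $w=w_n+s1_x$ for some $s\in[0,2]$.

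Put $u=\Phi(w)$ and $f=\log u+\xi$. The density of $\xi$ is proportional to $e^{-P}$, where

$$P(\xi)=\sum_yu(y)\big(e^{\xi(y)}-1-\xi(y)\big).$$

Let $D=\{P\le1\}$, and let $\omega$ be the length of the interval $\{\xi(x):\xi\in D\}$. We claim that $\operatorname{Var}\xi(x)\asymp\omega^2$.

Convexity gives $\{P\le t\}\subseteq tD$ for $t\ge1$. Hence $\int e^{-P}\asymp\operatorname{vol}D$ and $\mathbb E\,\xi(x)^2\le C\omega^2$. For the converse, shrink $D$ by a factor of three towards each of two points where $\xi(x)$ is extreme. Each copy has probability at least $c$, and their values of $\xi(x)$ differ by at least $\omega/3$. This proves the claim.

By Lemma 4, there is $\tau\asymp e(w,x)$ such that $x$ belongs to $\operatorname{flat}\{u\ge\tau\}$ but not to $\operatorname{flat}\{u>\tau\}$. Take $f_0$ from the finite list in that proof, with $f_0(x)=1$ and $f_0=0$ on $\{u>\tau\}$. Then $tf_0\in D$ for $|t|\le c/\sqrt{1+\tau}$, so $\omega^2\ge c/(1+\tau)$.

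If $\tau\ge1$, every $\xi\in D$ satisfies $|\xi|\le C/\sqrt\tau$ on $\{u\ge\tau\}$. A bound of the same form then holds at $x$, so $\omega^2\le C/\tau$. Together these bounds give $1+\check N_n(x)\asymp1+\tau$. Since $e$ is Lipschitz, (5) follows. ∎

### A.5 Cycles

**Lemma 7.** *Suppose the features on a face $Y$ satisfy exactly one linear relation up to scale, $\sum_{y\in Y}z(y)\psi_y=0$. Let $P=\{z>0\}$. For distinct $x,x'\in P$,*

$$\lambda\ge\frac{z(P)}{z(x)+z(x')}.$$

*If $Y=\mathcal X$, then $\lambda$ is the largest of 1 and these ratios, taken for both $z$ and $-z$.*

*Proof.* The restriction of $\mathcal F$ to $Y$ is $z^\perp$. In particular $z(Y)=0$. Let $Q=\{z<0\}$, call the ratio $\Lambda$, and assume $\Lambda>1$.

Define $h$ on $Y$ to be $\Lambda$ at $x$ and $x'$, 1 on $Q$, and 0 elsewhere. It is orthogonal to $z$, so it extends to a function in $\mathcal F$. Adding a large nonnegative function with zero set $Y$ makes $h>\Lambda$ off $Y$. Since $P\ne\{x,x'\}$, we have $\min h=0$.

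By the relation, a nonnegative function in $\mathcal F$ that vanishes on $Q$ also vanishes on $P$. So $t_h^{\rm face}(x)\le1$. The function $z(x')1_x-z(x)1_{x'}$ on $Y$ also extends to $\mathcal F$. It vanishes on $\{h<\Lambda\}$ but not at $x$, so $t_h^{\rm flat}(x)\ge\Lambda$. This proves the inequality.

Now let $Y=\mathcal X$. Take any $h\in\mathcal F$ with $\min h=0$ and any $x$ with $t:=t_h^{\rm face}(x)<t':=t_h^{\rm flat}(x)$. Put $B=\{h\le t\}$, so that $x\notin B$. There is $v\ge0$ with $v\sim1_B$ and $v(x)>0$. After changing the sign of $z$ if needed, $v-1_B$ is a positive multiple of $z$. Thus $x\in P$ and $Q\subseteq B$.

Since $x\notin\operatorname{flat}\{h<t'\}$, the relation involves another point $x'$ with $h(x')\ge t'$. This point must lie in $P$. Then

$$t'\,(z(x)+z(x'))\le\sum_Pzh=\sum_Q|z|h\le t\,z(P).\qquad∎$$

For the three-bit model, $z$ is $+1$ on even strings and $-1$ on odd strings, so $\lambda=2$.

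**Proof of Theorem 4.** Suppose the scopes are acyclic. Let $G_i'(x)$ be the set of observations that agree with $x$ on $A_i\cap(A_1\cup\dots\cup A_{i-1})$. The fit has the classical closed form (Lauritzen, 1996, Chapter 4)

$$\Phi(w)(x)=\frac{\prod_{i=1}^kw(G_i(x))}{\prod_{i=2}^kw(G_i'(x))}.$$

Observing $x$ increases every factor by one, so $1+1/\check N\le(1+1/N^{\min})^k$. Consequently

$$\frac1{1+\check N}\le1-\Big(1-\frac1{1+N^{\min}}\Big)^k\le\frac k{1+N^{\min}}.$$

The other inequality is in Lemma 1, and Corollary 1 gives $\lambda=1$.

For the converse, join two variables when they share a scope. The scopes are acyclic if and only if every clique of this graph lies in a scope and the graph has no induced cycle of length at least four (Beeri et al., 1983). We treat the two obstructions in turn. Note that deleting cells from $\mathcal X$ always leaves a face.

Suppose some clique lies in no scope, and take a minimal one, of size $r\ge3$. Restrict its variables to two values each and fix all other variables. On this face, $\mathcal F$ is spanned by the functions of proper subsets of the $r$ bits. The only relation is the parity sign, so Lemma 7 gives $\lambda\ge2^{r-2}\ge2$.

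Suppose instead that $y_1,\dots,y_r$ is an induced cycle with $r\ge4$. Each scope meets it in at most one vertex or one edge. Restrict these variables to two values, labelled 0 and 1, and fix all other variables. Impose also $y_3=y_4=\dots=y_r$. Each equality deletes cells, so the result is a face. The model restricted to it is the three-bit model, and Lemma 7 gives $\lambda\ge2$. ∎

**Proof of Proposition 3.** Take $j$ Möbius bands and circles $\gamma_0,\dots,\gamma_j$, glued so that band $i$ has boundary $\gamma_{i-1}$ and central circle $\gamma_i$. Attach a disc $D$ along $\gamma_0$ and a disc $D'$ along $\gamma_j$. Using copies of one triangulated band gives a simplicial complex with $O(j)$ simplices.

Cut along its central circle, band $i$ is an annulus. Call its fundamental chain $B_i$. With suitable orientations,

$$\partial D=\gamma_0,\qquad\partial B_i=2\gamma_i-\gamma_{i-1},\qquad\partial D'=-\gamma_j.$$

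A 2-cycle has constant coefficient on each of these pieces, because their interior edges lie in exactly two triangles. Up to scale, the only real 2-cycle is therefore

$$z=D+B_1+2B_2+\dots+2^{j-1}B_j+2^jD'.$$

Pass to the barycentric subdivision and give each of its $O(j)$ vertices a bit. Treat any spare bits as isolated vertices. Consider the face on which the nonnegative quadratic

$$\Big(\sum_iy_i-3\Big)^2+\sum_{\{i,i'\}\text{ not an edge}}y_iy_{i'}$$

vanishes. It consists of the 3-cliques, which in a barycentric subdivision are exactly the triangles. A weighting of the triangles is a relation among their features if and only if it sums to zero around every edge.

Orient each triangle by the dimensions of the three simplices that its vertices represent. All triangles containing a given edge then induce the same orientation on it. The relations are thus exactly the 2-cycles, so $z$ is the only one.

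The triangles of $D$ have coefficients $\pm1$, and two of them share a sign, which we may take to be positive. Since $z(P)\ge2^j$, Lemma 7 gives $\lambda\ge2^{j-1}$. We can take $j=\Omega(m)$. ∎

### A.6 The three-bit example

**Proof of Proposition 1.** Let $z$ be the parity sign, so that $\mathcal F=z^\perp$. Suppose the agent is at the hub after $I-2$ works and $J-2$ wanders. Then $W=|w_n|=2(I+J)=n+8$. The fit takes the values

$$u=\frac{I^2}{I+J}\ \text{ at }000,110;\qquad\delta=\frac{J^2}{I+J}\ \text{ at }011,101;\qquad a=\frac{IJ}{I+J}\ \text{ at odd strings}.$$

Indeed, each cell contains one even and one odd string and has the correct total, $I$ or $J$. The identity $u^2\delta^2=a^4$ shows that the logarithm lies in $\mathcal F$.

Suppose $J\le\sqrt{(n+8)/10}$, that is, $\delta\le1/5$. Since $1_{011}-1_{101}\in\mathcal F$, one more observation of 011 raises its fitted count above 1. Hence $\rho'/\rho\ge5W/(W+1)>4$. This gives $\hat N\le1$ and $0\le\tilde N\le2\rho/(\rho'-2\rho)\le1$. The same holds at 101. Both bonuses are therefore at least $\beta/\sqrt2$.

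At 000 and 110, Lemma 1 gives $\hat N\ge u$, and $u/W\to1/2$ as $n\to\infty$.

To treat $\tilde N$, add $k\in\{1,2\}$ copies of 000. The fit changes by $k1_{000}-s_kz$, where

$$(u+k-s_k)(u-s_k)(\delta-s_k)^2=(a+s_k)^4.$$

This equation forces $s_k\ge0$, and then $(1-s_k/\delta)^2\ge u/(u+k)$. So $s_k/\delta=O(1/n)$. Taking logarithms and using $\delta\le a$ gives

$$s_k\Big(\frac2\delta+\frac4a+\frac2u\Big)=\frac ku+O(n^{-2}).$$

Thus $s_2=2s_1+O(n^{-2})$. It follows that $\rho,\rho',\rho''$ equal $(u+k(1-s_1))/(W+k)$ for $k=0,1,2$, up to $O(n^{-3})$. Their successive differences are of order $1/n$, so

$$\frac2{\tilde N}=\frac{\rho''}{\rho}\cdot\frac{\rho'-\rho}{\rho''-\rho'}-1=\frac{2(1-s_1)}u+O(n^{-2}).$$

Hence $\tilde N\to+\infty$ at 000, and likewise at 110.

For either pseudo-count, the bonuses for working tend to zero, while the reward is at most $\beta/2<\beta/\sqrt2$. So for large $n$ the agent wanders whenever $J\le\sqrt{(n+8)/10}$. This threshold grows by less than one per round. Whatever the agent does in the other rounds, $J$ stays above the threshold minus a constant. ∎

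### A.7 The maximal count

**Proof of Theorem 5.** Parts 1 and 2 follow directly from the minimization formula in Definition 1.

For part 3, let $\mathcal K$ be the cone generated by the features. It is pointed because $\mathcal F$ contains the constants. Put

$$\mu_n=\sum_xw_n(x)\psi_x,\qquad D_n=\mathcal K\cap(\mu_n-\mathcal K).$$

Since $\mu_n$ is interior to $\mathcal K$, the set $D_n$ is a convex body in $\mathbb R^d$.

Let $\psi=\psi_{x_n}$. If both $p$ and $p+s\psi$ lie in $D_n$, then $\mu_n-s\psi=(\mu_n-p-s\psi)+p\in\mathcal K$, and so $s\le N_n^\sharp(x_n)$. Every chord of $D_n$ parallel to $\psi$ thus has length at most $N_n^\sharp(x_n)$, in units of $\psi$.

The body $D_{n+1}$ contains $D_n+[0,1]\psi$, in which each such chord is one unit longer. By Fubini's theorem,

$$\operatorname{vol}D_{n+1}\ge\Big(1+\frac1{N_n^\sharp(x_n)}\Big)\operatorname{vol}D_n.$$

Finally, $w_T\le(1+T/\alpha)w_0$ implies $D_T\subseteq(1+T/\alpha)D_0$. Comparing volumes proves part 3.

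For part 4, let $m\ge1$ and suppose $N_n^\sharp(x_n)>m$. Every nonnegative $f\in\mathcal F$ then satisfies $f(x_n)\le\langle f,w_n\rangle/m$. Hence $N_n^\sharp\le N_{n+1}^\sharp\le(1+1/m)N_n^\sharp$, and the step is $(1/m)$-quiet.

Suppose a finite history has $L$ steps with $N_n^\sharp(x_n)\le m$. Deleting all the other steps can only lower these counts. Part 3, applied to the remaining sequence, gives

$$\frac L{m+1}\le d\log\Big(1+\frac L\alpha\Big).$$

So $L=O(dm\log(2dm/\alpha))$ with an absolute constant, whatever the length of the history. Apply Lemma 6 with $m=\max(1,1/\delta)$ and let $T\to\infty$. ∎
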